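# 1-Pass $L_p$-Sampling with $p$ Chosen After the Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the space needed for 1-pass $L_p$-sampling in a turnstile stream when the exponent $p$ is revealed only at the end, and is known to lie in a set $P$. Let $K(P,D)$ be the largest $k$ for which $P$ contains $k$ points at pairwise distance at least $k/D$. For every nonempty $P\subseteq(0,2)$ bounded away from $0$ and $2$, constant relative error, and failure probability $1/\mathrm{poly}(n)\le\delta\le 1/2$, the space is

$$\Theta\Big(K\Big(P,\frac{\log n}{\log(1/\delta)}\Big)\cdot\log^2 n\,\log(1/\delta)\Big)\text{ bits.}$$

For a fixed interval of exponents in $[0,2)$ it is $\Theta(\log^{5/2}n\,\sqrt{\log(1/\delta)})$. In particular, independent repetition is not the optimal way to reduce the failure probability, although it is optimal for a single exponent. For constant $\delta$ the upper bounds hold with zero relative error, and $O(\log^3 n)$ bits suffice for all of $[0,2]$.

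Entries are polynomially bounded, and an additive error $1/\mathrm{poly}(n)$ is allowed. The algorithms use a random oracle or non-uniform advice, and we do not bound their running time.

## 1 Introduction

In the turnstile model a vector $a\in\mathbb Z^n$ starts at zero and receives $\mathrm{poly}(n)$ updates, each adding an integer of magnitude $\mathrm{poly}(n)$ to one coordinate. Monemizadeh and Woodruff [9] introduced the problem of drawing a coordinate from the distribution

$$\pi_p(i)=\frac{|a_i|^p}{\sum_j|a_j|^p}\qquad(0^0=0),$$

and solved it approximately, in polylogarithmic space, for each $p\in[0,2]$. Andoni, Krauthgamer and Onak [1] and Jowhari, Sağlam and Tardos [6] reduced the space, and Jayaram and Woodruff [5] removed the relative error. For a fixed $p<2$ and constant relative error the complexity is $\Theta(\log^2 n\log(1/\delta))$, with the lower bound due to [6] and to Kapralov *et al.* [7].

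These results give one sketch for each exponent. The construction in [9] suggests exchanging the quantifiers. Its level sets and subsampling rates do not involve $p$, although the dummy coordinates that it injects do. How large must one sketch be if it has to serve many exponents?

Fix an arbitrarily large constant $C\ge2$. An *$(\varepsilon,\delta)$-sampler for $P$* reads the stream once and is then given an exponent $p\in P$, chosen independently of its coins. If $a\ne0$, it must output FAIL with probability at most $\delta$. Conditioned on not failing, it must output each $i$ with probability $(1\pm\varepsilon)\pi_p(i)\pm n^{-C}$. Throughout, $P$ is nonempty and $n^{-C}\le\delta\le1/2$.

Space is the number of bits kept between updates. Our lower bounds allow free access to a random string. Our algorithms use either such a string or a fixed table of $\mathrm{poly}(n)$ seeds.

Sketches that serve a family of functions have been studied for estimation [2, 3]. For sampling, the closest work is that of Pettie and Wang [11], whose sampler serves a class of weights including all $p\in[0,1]$ but does not allow deletions. With deletions, one can cover an interval inside $(0,2)$ by running known samplers on a grid of $O(\log n)$ exponents. This costs $O(\log^3n\log(1/\delta))$ bits. We know of no earlier lower bound beyond the one for a single exponent.

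For $D>0$, define the *spread* of $P$ by

$$K(P,D)=\max\{k\ge1:\ P\text{ contains }k\text{ points at pairwise distance}\ge k/D\}.$$

Our main theorem says that the spread is the exact overhead, up to a constant factor.

**THEOREM 1.1.** *Fix $c>0$ and $\varepsilon\in(0,1/2]$. For every $P\subseteq[c,2-c]$, possibly depending on $n$, the optimal space of an $(\varepsilon,\delta)$-sampler for $P$ is*

$$\Theta\Big(K\Big(P,\frac{\log n}{\log(1/\delta)}\Big)\cdot\log^2 n\,\log(1/\delta)\Big).$$

*The lower bound holds for every $P\subseteq[0,2]$, even if $a$ is non-negative at all times. For constant $\delta$, the upper bound also holds with $\varepsilon=0$.*

We also treat the two ends of the range.

**THEOREM 1.2.** *Fix $0\le p_-<p_+<2$ and $\varepsilon\in(0,1/2]$. The optimal space of an $(\varepsilon,\delta)$-sampler for $[p_-,p_+]$ is $\Theta(\log^{5/2}n\,\sqrt{\log(1/\delta)})$. For constant $\delta$, this also holds with $\varepsilon=0$.*

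**THEOREM 1.3.** *There is a $(0,1/2)$-sampler for $[0,2]$ that uses $O(\log^3n)$ bits.*

The last bound equals that of [5] for $p=2$ alone, where Woodruff and Zhou [13] report a matching lower bound. We leave open the optimal dependence on $\delta$ when $\varepsilon=0$.

## 2 Applications

We use two properties of the spread, besides its monotonicity in both arguments. An interval $I$ of length $w$ contains $k$ points at pairwise distance at least $k/D$ exactly when $k(k-1)\le wD$. Hence

$$K(I,D)\le1+\sqrt{wD}\quad\text{and}\quad K(I,D)=\Theta(1+\sqrt{wD}).\tag{2.1}$$

Also, for every $b\ge1$,

$$K(P,bD)\le4\sqrt b\,K(P,D).\tag{2.2}$$

To see this, take $k$ points with gaps at least $k/(bD)$ and keep every $g$-th one, where $g=\lceil\sqrt b\rceil$. The new gaps are at least $k/(gD)$, so $K(P,D)\ge\max(1,\lfloor k/g\rfloor)\ge k/(2g)$.

**2.1 Direct Sums and Fractional Exponents:** Let $\varepsilon$ and $\delta$ be constant. If $P$ consists of $k$ equally spaced points spanning $[1/2,3/2]$, the space is $\Theta(\min(k,\sqrt{\log n})\log^2n)$. Keeping a separate sampler for each exponent is therefore optimal up to $k=\sqrt{\log n}$, and further exponents cost only a constant factor.

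Now let $P\subseteq[1/2,3/2]$ be a Cantor set whose largest $r$-separated subsets have size $\Theta(r^{-\alpha})$ for $r\le1$. The space is $\Theta(\log^{2+\alpha/(1+\alpha)}n)$. Thus every power of $\log n$ between $2$ and $5/2$ occurs.

**2.2 Polynomially Small Failure Probability:** The main theorem of [9] has $\delta=n^{-C}$. For this $\delta$, constant $\varepsilon>0$ and fixed $p_+<2$, our theorems give $\Theta(\log^3n)$ for every $P\subseteq[0,p_+]$. In this regime the whole interval costs only a constant factor more than one of its points.

**2.3 Many Samples:** For one exponent, drawing $t$ samples costs as much as drawing one sample with failure probability $2^{-t}$ [7]. For an interval the second task costs a factor $\sqrt t$ when $t=O(\log n)$, by Theorem 1.2. The first still costs a factor $t$.

**THEOREM 2.1.** *Let $P$ be as in Theorem 1.1 or 1.2, and let $1\le t\le n^{1/10}$. Returning $t$ coordinates whose joint law is within total variation distance $1/10$ of $\pi_p^{\otimes t}$, for $p\in P$ given after the stream, takes $\Theta(t\,K(P,\log n)\log^2n)$ bits.*

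## 3 The Lower Bound

**3.1 Proof Overview.** Picture a level set as the point (log value, log size). Its weight under $\pi_p$ is the exponential of a linear function of this point. We place $k$ level sets at the vertices of a concave polygon, so that each one outweighs all the others by a factor $\mathrm{poly}(1/\delta)$ for a suitable $p\in P$. The spread is the number of vertices that fit in the available range.

We then stack about $\log n/\log(1/\delta)$ translates of the polygon and peel off the level sets one at a time. Each yields $\Omega(\log^2(1/\delta))$ samples, and each sample carries $\Omega(\log n)$ bits.

Taking many samples from one sketch requires adaptive queries. As in Kapralov *et al.* [7], we mask the adaptivity by also deleting random coordinates. Lemma 3.2 is a version of their argument for independent deletions. Geometrically growing layers appear in both [6] and [7].

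**3.2 The Complete Proof.** Consider a $(1/2,\delta)$-sampler for $P\subseteq[0,2]$, with $n$ large. Put

$$\lambda=\min\big(\lceil100\ln(1/\delta)\rceil,\ \lfloor(\ln n)/100\rfloor\big),\qquad D=\Big\lfloor\frac{\ln n}{50\lambda}\Big\rfloor,\qquad k=K(P,D).$$

Then $\lambda\ge70$ and $\lambda=\Theta(\log(1/\delta))$. After a constant number of independent repetitions, the sampler fails with probability at most $e^{-\lambda}$. Let $s$ be its space. By (2.2), it suffices to prove $s=\Omega(k\lambda\log^2n)$.

**The Level Sets.** Choose $p_1<\dots<p_k$ in $P$ with gaps at least $k/D$. Put $b_j=4\lambda/(p_{j+1}-p_j)$ for $j<k$, and define

$$x_1=0,\quad x_{j+1}=x_j+b_j,\qquad y_k=0,\quad y_j=y_{j+1}+b_j\,\frac{p_j+p_{j+1}}2 .$$

Then $0\le x_j\le4\lambda D$ and $0\le y_j\le8\lambda D$.

For $(\ell,j)\in[D]\times[k]$, the *class* $(\ell,j)$ has $n_{\ell,j}=\lceil e^{2\lambda\ell+y_j}\rceil$ *slots* and has *value* $v_j=\lceil e^{x_j}\rceil$. Since $n_{\ell,j}\le2n^{1/5}$ and $kD=O(\log^2n)$, there are at most $\sqrt n$ slots in total.

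Give each slot its own block of $Q=\lfloor\sqrt n\rfloor$ coordinates. In each block, choose one coordinate uniformly and independently, and set it to the value of the class. Let $X$ denote these choices. As $v_j\le2n^{0.08}$, this vector can be inserted and deleted with at most $n$ unit updates.

**LEMMA 3.1.** *For every class $(\ell,j)$,*

$$\sum_{\ell'\le\ell,\ (\ell',j')\ne(\ell,j)}n_{\ell',j'}\,v_{j'}^{p_j}\ \le\ 32e^{-2\lambda}\,n_{\ell,j}\,v_j^{p_j}.$$

*Proof.* When $j'$ increases by one, $y_{j'}+p_jx_{j'}$ changes by $b_{j'}\big(p_j-(p_{j'}+p_{j'+1})/2\big)$. This is at least $2\lambda$ for $j'<j$ and at most $-2\lambda$ for $j'\ge j$. Hence

$$y_{j'}+p_jx_{j'}\le y_j+p_jx_j-2\lambda|j-j'|.$$

The ceilings increase a term by a factor at most $8$. With $\xi=e^{-2\lambda}$, the sum divided by $n_{\ell,j}v_j^{p_j}$ is therefore at most $8\big((1+\xi)/(1-\xi)^2-1\big)\le32\xi$. ♣

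**The Decoding Game.** Let $\omega$ denote all coins of the sampler, and let $\mathsf M$ be its memory after the vector has been inserted. Put $\theta=e^{-4/\lambda}$ and $R=\lfloor\lambda^2/4\rfloor$. To *thin* a set is to keep each element independently with probability $\theta$. In the following game, a slot's chosen coordinate is revealed when the slot is removed.

> **Peel**$(\mathsf M)$
>
> For each class $(\ell,j)$, in decreasing lexicographic order:
>
> 1. Let $U$ be the set of its slots.
> 2. For $r=0,\dots,R-1$:
>    - (a) Restart the sampler from $\mathsf M$, with coins $\omega$. Delete the chosen coordinates of all slots removed so far, in increasing order, and query $p_j$.
>    - (b) If the answer lies in the block of a slot of $U$, test whether it is the chosen coordinate. If so, record a *hit* and remove this slot from $U$.
>    - (c) Thin $U$, using fresh randomness.
> 3. Remove the remaining slots of the class.

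Fix a class. Let $U_r$ be the set $U$ at the start of round $r$, and let $A_r$ be the result of thinning the whole class $r$ times with no other removals.

**LEMMA 3.2.** *For every fixed $X$ and $\omega$ and every set $V$, we have $\Pr[U_r=V]\le e^{\lambda/2}\Pr[A_r=V]$.*

*Proof.* The probability that $m$ thinnings turn $U$ into $V$ is $\Phi_0(U)=\mathbf 1[U=V]$ for $m=0$, and otherwise

$$\Phi_m(U)=\mathbf 1[V\subseteq U]\ \theta^{m|V|}(1-\theta^m)^{|U|-|V|}.$$

For $m\ge1$, removing one element of $U$ increases $\Phi_m$ by a factor at most $(1-\theta^m)^{-1}$. A round removes at most one element and then thins, so

$$\mathbf E[\Phi_{m-1}(U_{r-m+1})\mid U_{r-m}]\le(1-\theta^m)^{-1}\Phi_m(U_{r-m}).$$

Applying this for $m=1,\dots,r$ gives $\Pr[U_r=V]\le\Pr[A_r=V]\prod_{m\ge1}(1-\theta^m)^{-1}$. The logarithm of the product is

$$\sum_{h\ge1}\frac1{h(e^{4h/\lambda}-1)}\le\frac\lambda4\cdot\frac{\pi^2}6\le\frac\lambda2.\qquad ♣$$

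**LEMMA 3.3.** *Each round records a hit with probability at least $1/2$.*

*Proof.* Suppose first that step (a) is run with $A_r$ in place of $U_r$. The stream is then independent of $\omega$.

We have $\mathbf E|A_r|\ge e^{-\lambda}n_{\ell,j}\ge e^\lambda$. By Chebyshev's inequality, $|A_r|\ge e^{-\lambda}n_{\ell,j}/2$ except with probability $4e^{-\lambda}$. In that case Lemma 3.1 shows that the other remaining classes have mass at most $64e^{-\lambda}$ under $\pi_{p_j}$. The probability of no hit is thus at most

$$4e^{-\lambda}+e^{-\lambda}+\tfrac32\cdot64e^{-\lambda}+n^{1-C}\le102e^{-\lambda}.$$

For fixed $X$ and $\omega$, whether a hit occurs depends only on the current set. By Lemma 3.2, the probability of no hit in the actual game is at most $102e^{-\lambda/2}\le1/2$. ♣

The game has $N=kDR$ rounds. By Lemma 3.3, it records at least $N/4$ hits with probability at least $1/3$.

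Now run the game from a fixed memory state that does not depend on $X$. The game learns about $X$ only through removed slots and through the tests in step (b). Given the past, the chosen coordinate of a slot in $U$ is uniform among at least $Q-R$ candidates. Hence the probability of at least $N/4$ hits is at most $2^N(Q-R)^{-N/4}$.

A union bound over memory states gives $1/3\le2^{s+N}(Q-R)^{-N/4}$. Therefore

$$s=\Omega(kDR\log n)=\Omega(k\lambda\log^2n).$$

This proves the lower bound of Theorem 1.1 and, by (2.1), that of Theorem 1.2.

## 4 1-Pass Sampler for a Set of Exponents

**4.1 Proof Overview.** Precision sampling [1, 6] multiplies coordinates by random weights with tail $w^{-p}$ and looks for a large product. We postpone the choice of this tail. As in [4, 9], we subsample at geometrically decreasing rates, but for $P$ bounded away from $0$ we use only $O(K)$ rates. At each rate, the logarithm of the weight has a concave piecewise linear log-density whose slopes are set by a net of $P$.

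Once $p$ is known, we rescale the sketches for the different rates and add them. The combined weights follow the desired power law up to a factor $e^{\Delta}$, where $\Delta$ is a parameter. The discrepancy is a known function of the weight, so rejection removes it without knowledge of $a_i$.

To keep the recovery step from biasing the sample, we give each coordinate a Poisson process of copies. This is a form of the duplication in [5]. Recovery uses a dense Gaussian sketch, as in [12].

Finally, larger $\Delta$ gives a smaller sketch. We use these coarser sketches as fallbacks, without rejection. Each is consulted so rarely that its bias is harmless.

**4.2 The Complete Proof.** Choose $L=\Theta(\log n)$ such that $n,\|a\|_\infty\le e^L$ and $\log_2(1/\delta)\le L$. A quantity is *negligible* if it can be made at most $e^{-C'L}$, for any prescribed constant $C'$, by choosing the constants $C_1,C_2,C_3$ below large enough, in that order.

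Changing $p$ by a negligible amount changes $\pi_p$ negligibly. We may therefore replace $P$ by a subset of size $e^{O(L)}$. For now we allow real counters and a random oracle. Section 4.2.1 shows that $O(L)$ bits per counter suffice and removes the oracle.

**DEFINITION 4.1.** A *$\Delta$-proposer for $P$* is a sketch which, given $p\in P$, may propose a coordinate and may then accept it. For $a\ne0$ it must satisfy:

1. A proposal is made with probability $\Omega(1)$.
2. Each proposal is accepted with conditional probability at least $e^{-\Delta}/11$.
3. Up to negligible error, $i$ is proposed and accepted with probability $Z\pi_p(i)$, where $Z$ does not depend on $i$.

**THEOREM 4.1.** *Let $1\le\Delta\le L$, let $1/L\le p_0\le2$, and let $P\subseteq[p_0,2p_0]\cap(0,2]$ have maximum $\bar p$. Put $\gamma=\max(2-\bar p,1/L)$. There is a $\Delta$-proposer for $P$ with $O(K(P,L/\Delta)\,L/\gamma)$ counters.*

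**The Sketch.** Set

$$k=K(P,L/\Delta)+1,\qquad r=k\Delta/L,\qquad\rho=L/k,\qquad\eta=p_0\rho .$$

Note that $r\rho=\Delta$. Start from $\bar p$, and repeatedly take the largest element of $P$ that is at least $r$ below the previous one. This gives $q_1<\dots<q_J=\bar p$, and $J<k$ by the definition of the spread.

Let $f$ be the continuous function on $[0,J\rho]\subseteq[0,L]$ with $f(0)=0$ and slope $q_j$ on $[(j-1)\rho,j\rho]$. Put $S=C_1L/p_0$ and $H=\lceil2(S+L)/\rho\rceil$.

For each $i\in[n]$ and each integer $h$ with $|h|\le H$, take an independent Poisson process on $[0,J\rho]$ with intensity $p_0e^{-\eta h-f(x)}$. A point $u$ has a coordinate $i_u$, a row $h_u$ and a position $x_u$. Attach to it an independent standard Gaussian vector $g_u\in\mathbb R^d$. The sketch consists of the vectors

$$Y_h=\sum_{u:\,h_u=h}a_{i_u}e^{x_u}g_u\qquad(|h|\le H),$$

which are linear in $a$.

Since $\eta H=O(L)$, the expected number of points is at most some $\Lambda=e^{O(L)}$ with $\Lambda\ge1$. Choose a constant $C_0\ge1$, depending only on $C_1$, such that

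$$\min\Big(\frac{60}{2-\bar p},\ 60\ln\Lambda+1\Big)\le\frac{C_0}{2\gamma}.\tag{4.1}$$

Then put

$$\tau_0=\tfrac12e^{1/\bar p}\sqrt{\gamma/C_0},\qquad d=1+\Big\lceil\frac{2C_2L}{\ln(1+\tau_0^2/4)}\Big\rceil .$$

By concavity,

$$\ln(1+\tau_0^2/4)\ge\frac{\gamma}{16C_0}\ln(1+e^{2/\bar p})\ge\frac{\gamma}{8C_0\bar p}.$$

So $d=O(p_0L/\gamma)$. As $H=O(k/p_0)$, there are $O(kL/\gamma)$ counters.

**The Query.** Given $p$, let $\beta=\max_x(px-f(x))\in[0,2L]$ and $\psi(x)=f(x)-px+\beta$. Set $\psi=\infty$ outside $[0,J\rho]$. Define

$$s_u=x_u+\frac{\eta h_u}p,\qquad z_u=a_{i_u}e^{s_u},\qquad\Gamma(s)=\sum_{|h|\le H}e^{-\psi(s-\eta h/p)}.$$

For each coordinate, the numbers $s_u$ form a Poisson process of intensity

$$\mu(s)=p_0e^{\beta-ps}\,\Gamma(s).\tag{4.2}$$

> **Propose**$(p)$
>
> 1. Compute $y=\sum_he^{\eta h/p}Y_h=\sum_uz_ug_u$, and draw $\tau$ uniformly from $[\tau_0,2\tau_0]$.
> 2. Say that $u$ *passes* if $y\neq0$ and the angle between the lines $\mathbb Ry$ and $\mathbb Rg_u$ has cotangent at least $\tau$.
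> 3. Choose a passing point $u$ uniformly. If there is none, or if $|s_u|>S$, stop.
> 4. Propose $i_u$, and accept it with probability $e^{-\Delta}/\Gamma(s_u)$.

The next lemma shows that step 4 is well defined and gives property 2.

**LEMMA 4.1.** *Let $\Gamma_0(s)=\max_{h\in\mathbb Z}e^{-\psi(s-\eta h/p)}$. Then:*

*(a) $e^{-\Delta}\le\Gamma_0\le1$ and $\Gamma\le11\Gamma_0$ everywhere, and $\Gamma\ge\Gamma_0$ on $[-S,S]$.*

*(b) $\Gamma_0(s+b)\ge e^{-(\bar p-p)b}\,\Gamma_0(s)$ for all $b\ge0$.*

*Proof.* The arguments $s-\eta h/p$ form a grid whose spacing lies in $[\rho/2,\rho]$. Let $j$ be least with $q_j\ge p$. By construction $q_j-p<r$. The convex function $\psi$ attains its minimum $0$ at $x^*=(j-1)\rho$. It is at most $r\rho=\Delta$ on $[x^*,x^*+\rho]$, and this interval contains a grid point. This gives the bounds on $\Gamma_0$.

At most five grid points lie within $\rho$ of $x^*$. Farther out, the slope of $\psi$ has magnitude at least $r$, so $\psi$ grows by at least $1/2$ per grid step. Thus $\Gamma\le\big(5+2/(1-e^{-1/2})\big)\Gamma_0\le11\Gamma_0$. If $|s|\le S$, every $h$ with a nonzero term has $|h|\le H$, so $\Gamma\ge\Gamma_0$.

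For (b), extend the last linear piece of $\psi$ to $+\infty$. Its slope is $\bar p-p\ge0$, and the original piece contains a grid point, so $\Gamma_0$ does not change. The extended function satisfies $\psi(x+b)\le\psi(x)+(\bar p-p)b$ for all $x\ge0$. ♣

Let $\phi(v)$ be the probability that an extra point, added to the process with $z=v$ and a fresh Gaussian vector, is the one chosen in step 3. This choice depends only on $\tau$ and the pairs $(z_u,g_u)$. So $\phi$ does not depend on the extra point's coordinate or row, and $\phi(-v)=\phi(v)$.

The Mecke equation [8, Theorem 4.1] states that, for a Poisson process $\Pi$ with finite intensity measure $\nu$ and a measurable $F\ge0$,

$$\mathbf E\sum_{u\in\Pi}F(u,\Pi)=\int\mathbf E\,F(u,\Pi\cup\{u\})\,d\nu(u).$$

In our setting it gives

$$\Pr[\text{the chosen point has }i_u=i,\ s_u\in ds]=\mu(s)\,\phi(|a_i|e^s)\,ds.\tag{4.3}$$

We also need the law of the test. Condition on all the values $z$, and let $\kappa$ be $|z_u|$ divided by the Euclidean norm of the other values. Splitting $y$ along $g_u$ and its orthogonal complement shows that the cotangent for $u$ is distributed as

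$$\frac{|\kappa\chi_d+\zeta|}{\chi_{d-1}}.\tag{4.4}$$

Here $\zeta$ is standard normal, $\chi_m$ is the length of a standard Gaussian vector in $\mathbb R^m$, and the three variables are independent.

Call $u$ *regular* if $e^{L-S}\le|z_u|\le e^S$. A regular point has $a_{i_u}\ne0$ and $|s_u|\le S$.

**LEMMA 4.2.** *The probability that an irregular point is chosen is negligible.*

*Proof.* A point with $|z_u|>e^S$ has $s_u>S-L$. By (4.2), the expected number of such points is at most $11e^{(5-C_1)L}$.

Next take a coordinate with $|a_i|\ge1$. The number of its points with $s_u\in[-S/2,0]$ is Poisson, with mean at least

$$\int_{-S/2}^0p_0e^{-\Delta-ps}\,ds\ \ge\ \tfrac12e^{-L}(e^{C_1L/2}-1)\ \ge\ e^L.\tag{4.5}$$

So $\|z\|_2\ge e^{-S/2}$ except with probability $\exp(-e^L)$. In that case an extra point with $|v|\le e^{L-S}$ has $\kappa\le e^{-L}\le\min(\tau_0,1)/8$.

By (4.4), such a point passes only if $|\zeta|$ or $\kappa\chi_d$ is at least $\tau_0\chi_{d-1}/2$. The first event has probability at most

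$$\mathbf E\,e^{-\tau_0^2\chi_{d-1}^2/8}=(1+\tau_0^2/4)^{-(d-1)/2}\le e^{-C_2L}.$$

The second has probability zero if $\kappa=0$, and otherwise at most

$$\mathbf E\exp\Big(\frac{\chi_d^2}4-\frac{\tau_0^2\chi_{d-1}^2}{16\kappa^2}\Big)\le\Big(\frac{32\kappa^2}{\tau_0^2}\Big)^{(d-1)/2}\le(1+\tau_0^2/4)^{-(d-1)/2}.$$

Hence $\phi(v)\le3e^{-C_2L}$ for $|v|\le e^{L-S}$. By (4.3), a point this small is chosen with probability at most $3\Lambda e^{-C_2L}$. This is negligible because $\Lambda$ does not depend on $C_2$. ♣

**LEMMA 4.3.** *Property 3 holds.*

*Proof.* Let $a_i\ne0$. Combine (4.2) and (4.3), and substitute $t=s+\ln|a_i|$. The probability that the chosen point is regular, belongs to $i$ and is accepted equals

$$|a_i|^p\cdot p_0e^{\beta-\Delta}\int_{L-S}^Se^{-pt}\phi(e^t)\,dt .$$

The second factor does not depend on $i$. Lemma 4.2 covers all other points, including those of zero coordinates. ♣

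**LEMMA 4.4.** *Property 1 holds.*

*Proof.* By Lemma 4.2, it is enough to show that some point passes with constant probability. The expected number of points with $|z_u|\ge e^t$ is

$$T(t)=\sum_{i:\,a_i\ne0}\int_{t-\ln|a_i|}^\infty\mu(s)\,ds .$$

Define $T_0$ in the same way, with $\Gamma_0$ in place of $\Gamma$. By Lemma 4.1, we have $T\le11T_0$, and $T_0(t-b)\le e^{\bar pb}\,T_0(t)$ for $b\ge0$.

The function $T_0$ is continuous and tends to zero, and $T_0(-S/2)>1$ by (4.5). Choose $t^*>-S/2$ with $T_0(t^*)=1$. The integrals for $t^*$ all start above $-S$, and their parts beyond $S$ are negligible. So $T(t^*)\ge1/2$.

Put $t'=t^*-1/\bar p$. Then $T(t'-b)\le30e^{\bar pb}$ for all $b\ge0$. With probability

$$T(t^*)\,e^{-T(t')}\ge e^{-30}/2,$$

exactly one point $u^*$ has magnitude at least $e^{t'}$, and its magnitude is at least $e^{t^*}$.

The points of magnitude below $e^{t'}$ are independent of this event. Let $W$ be the sum of their $z_u^2e^{-2t'}$. By (4.1),

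$$\mathbf E\,W\le\int_0^\infty2e^{-2b}\min(30e^{\bar pb},\Lambda)\,db\le\frac{C_0}{2\gamma}.$$

So $W\le C_0/\gamma$ with probability at least $1/2$.

When both events occur, $u^*$ has $\kappa\ge e^{1/\bar p}\sqrt{\gamma/C_0}=2\tau_0$. By (4.4), it then passes whenever $\zeta\ge0$ and $\chi_d\ge\chi_{d-1}$, which has probability at least $1/4$. ♣

This proves Theorem 4.1. We now build a sampler from independent proposers.

> **Sampler**$(p)$
>
> 1. Query $O(\log(1/\varepsilon))$ copies of the $1$-proposer. If any accepts, return the first accepted coordinate.
> 2. For $j=0,1,\dots$ with $2^j\le\log_2(1/\delta)$, query $O(2^j)$ copies of the $2^j$-proposer. If any proposes, return the first proposal, whether or not it is accepted.
> 3. Output FAIL.

**LEMMA 4.5.** *Sampler is an $(\varepsilon,\delta/2)$-sampler. Step 1 alone, with $O(\log(1/\delta))$ copies, is a $(0,\delta/2)$-sampler.*

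*Proof.* We omit negligible additive terms. A $1$-proposer accepts with constant probability, and an accepted coordinate has law $\pi_p$. This proves the second claim. It also shows that step 1 returns $i$ with probability $(1-\vartheta)\pi_p(i)$, where $\vartheta$ can be made at most any constant multiple of $\varepsilon$.

Use enough copies that stage $j$ of step 2 has no proposal with probability at most $e^{-4\cdot2^j}$. The last stage alone then bounds the failure probability by $\delta^2\le\delta/2$. Stage $j$ is reached with probability $O(\vartheta e^{-2\cdot2^j})$.

By properties 2 and 3, a $2^j$-proposer proposes $i$ with probability $O(e^{2^j})\pi_p(i)$. By property 1, the same bound holds for the first proposal among its copies. So step 2 returns $i$ with probability at most

$$\sum_jO(\vartheta e^{-2^j})\,\pi_p(i)=O(\vartheta)\,\pi_p(i).$$

The failure probability is also at most $\vartheta$, so conditioning on success costs only another factor $1+O(\vartheta)$. ♣

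*Proof of the upper bound in Theorem 1.1.* Split $P\subseteq[c,2-c]$ into $O(1)$ sets of the form required by Theorem 4.1. This gives a $\Delta$-proposer for $P$ with $O(K(P,L/\Delta)L^2)$ bits. Put $E=\log_2(1/\delta)$. By (2.2), Sampler uses

$$O\Big(L^2\sum_{1\le2^j\le E}2^jK(P,L/2^j)\Big)=O\Big(L^2K(P,L/E)\sum_{1\le2^j\le E}\sqrt{2^jE}\Big)=O\big(K(P,L/E)\,L^2E\big)$$

bits. One more use of (2.2) replaces $L$ by $\log n$. For $\varepsilon=0$ and constant $\delta$, use step 1 alone. ♣

**4.2.1 Removing the Assumptions.** Except with negligible probability, a proposer has at most $N=e^{O(L)}$ points and every $\|g_u\|_2\le e^L$. This event does not depend on the stream, and we disable the proposer if it does not occur. Round each entry of $e^{x_u}g_u$ to a multiple of $e^{-C_3L}$. Every counter now fits in $O(L)$ bits.

Since $x_u\ge0$, rounding moves $y$ by at most

$$\sqrt d\,e^{-C_3L}\|z\|_1\le\sqrt{dN}\,e^{-C_3L}\|z\|_2 .$$

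Given the values, $\|y\|_2$ is distributed as $\chi_d\|z\|_2$. So, except with negligible probability, every angle in step 2 of Propose moves by at most $e^{-C_3L/2}$.

The threshold angle $\operatorname{arccot}\tau$ is independent of these angles and has density at most $(1+4\tau_0^2)/\tau_0=e^{O(L)}$. By a union bound over the points, rounding changes the set of passing points with negligible probability.

To remove the oracle we use Newman's argument [10]. The output depends only on $a$, $p$ and the coins, and there are $e^{O(nL)}$ triples consisting of a vector, an exponent and an output. By Hoeffding's inequality, some table of $e^{O(L)}$ settings of the coins reproduces all output probabilities up to negligible error. The algorithm stores a random index into this table, using $O(L)$ bits. The slack $\delta/2$ in Lemma 4.5 absorbs the added failure probability.

## 5 Extensions

**5.1 Exponents Near Zero:** We use the $L_0$-sampler of [6, Theorem 2]. It is a linear sketch of $O(\log^2n)$ bits that succeeds with constant probability and returns a uniform nonzero coordinate $i$, up to negligible error. It works by exact sparse recovery, so it also returns $a_i$.

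*Proof of the upper bound in Theorem 1.2.* Let $1\le\Delta\le L$ and $D=L/\Delta$. For $p\le1/D$, propose the $L_0$-sample and accept it with probability $e^{-\Delta}|a_i|^p\in[e^{-\Delta},1]$. This is a $\Delta$-proposer for $[0,1/D]$.

Cover the rest of $[0,p_+]$ by its intersections with the intervals $[2^m/D,2^{m+1}/D]$, where $1\le2^m\le2D$. By (2.1) and Theorem 4.1, the $m$-th piece costs $O(2^{m/2}L^2)$ bits. The total is $O(L^{5/2}/\sqrt\Delta)$. Hence Sampler uses

$$O\Big(\sum_{1\le2^j\le\log_2(1/\delta)}2^{j/2}L^{5/2}\Big)=O\big(L^{5/2}\sqrt{\log(1/\delta)}\big)$$

bits. For $\varepsilon=0$ and constant $\delta$, use step 1 alone. ♣

**5.2 Exponents Near Two:**

*Proof of Theorem 1.3.* Take $\Delta=1$. Section 5.1 covers $[0,1]$ with $O(L^{5/2})$ bits. For each $\gamma=2^{-m}\in[1/L,1/2]$, the interval $[2-2\gamma,2-\gamma]$ has spread $O(\sqrt{\gamma L})$. By Theorem 4.1 it costs $O(L^{5/2}/\sqrt\gamma)$ bits, and these costs sum to $O(L^3)$.

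The remaining exponents lie in $[2-2/L,2]$, which has spread $O(1)$ and costs $O(L^3)$ bits. Now apply the second claim of Lemma 4.5. ♣

**5.3 Many Samples:**

*Proof of Theorem 2.1.* For the upper bound, run $O(t)$ independent $(0,1/2)$-samplers and return the first $t$ successes.

For the lower bound, use the instance of Section 3 with $\lambda=70$, and multiply every $n_{\ell,j}$ by $t$. There are still at most $\sqrt n$ slots, and Lemma 3.1 still holds. Make one query per class and test its $t$ answers in turn, as in step (b) of Peel. Then remove the class. These queries do not depend on the sampler's coins.

Under $\pi_{p_j}^{\otimes t}$, an answer falls outside the class with probability at most $32e^{-2\lambda}$. It repeats an earlier answer in the class with probability at most $e^{-2\lambda}$. Allowing for the total variation error, each class gives at least $t/2$ hits in expectation.

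From a fixed memory state, each test succeeds with conditional probability at most $1/(Q-t)$. The union bound that ends Section 3, now with $N=kDt$, gives $s=\Omega(kDt\log n)$. By (2.2) this is $\Omega(t\,K(P,\log n)\log^2n)$. ♣

## References

[1] A. Andoni, R. Krauthgamer, and K. Onak, *Streaming algorithms via precision sampling*, In FOCS, 2011.

[2] V. Braverman and S. R. Chestnut, *Universal sketches for the frequency negative moments and other decreasing streaming sums*, In APPROX/RANDOM, 2015.

[3] V. Braverman, R. Ostrovsky, and A. Roytman, *Universal streaming*, arXiv:1408.2604, 2014.

[4] P. Indyk and D. P. Woodruff, *Optimal approximations of the frequency moments of data streams*, In STOC, 2005.

[5] R. Jayaram and D. P. Woodruff, *Perfect $L_p$ sampling in a data stream*, In FOCS, 2018.

[6] H. Jowhari, M. Sağlam, and G. Tardos, *Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems*, In PODS, 2011; arXiv:1012.4889.

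[7] M. Kapralov, J. Nelson, J. Pachocki, Z. Wang, D. P. Woodruff, and M. Yahyazadeh, *Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams*, In FOCS, 2017.

[8] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge Univ. Press, 2017.

[9] M. Monemizadeh and D. P. Woodruff, *1-pass relative-error $L_p$-sampling with applications*, In SODA, 2010.

[10] I. Newman, *Private vs. common random bits in communication complexity*, Information Processing Letters, 39(2):67–71, 1991.

[11] S. Pettie and D. Wang, *Universal perfect samplers for incremental streams*, arXiv:2407.04931, 2024.

[12] W. Swartworth, D. P. Woodruff, and S. Zhou, *Perfect $L_p$ sampling with polylogarithmic update time*, In FOCS, 2025.

[13] D. P. Woodruff and S. Zhou, *Fast perfect $L_2$ sampling*, arXiv:2610.38860, 2026.
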